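\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb}
\usepackage[T1]{fontenc}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\J}{\mathsf{J}}

\title{Learning bounded low-degree functions\\ from $3^d\log n$ random queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the number of random queries needed to learn a function $f:\{-1,1\}^n\to[-1,1]$ of degree at most $d$ when $n$ is large. For small $\e$, and up to factors polynomial in $d$, we prove that this number is $3^d\e^{-2}\log n$ for noisy labels and squared $L_2$-error $\e$, and $3^d\e^{-1}\log n$ for exact labels and squared $L_1$-error $\e$. For exact labels and constant $L_2$-error it lies between $2.03^d\log n$ and $e^{d+o(d)}\log n$. Thus bounded functions are exponentially harder to learn than Boolean functions of the same degree.
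\end{abstract}

\maketitle

\section{Introduction}

The Walsh functions $w_S(x)=\prod_{i\in S}x_i$, where $S\subseteq[n]=\{1,\ldots,n\}$, are an orthonormal basis for the uniform probability measure on $\{-1,1\}^n$. The degree of
\[
f=\sum_{S\subseteq[n]}\hat f(S)w_S
\]
is the largest size of a set $S$ with $\hat f(S)\neq0$. We write $\ms F_{n,d}$ for the class of functions $f:\{-1,1\}^n\to[-1,1]$ of degree at most $d$. Norms of functions refer to the uniform measure, and $c,C$ are positive universal constants which may change from line to line.

\subsection{Learning bounded functions on the hypercube}

A learner receives $N$ pairs $(X_i,Y_i)$, where the $X_i$ are independent uniform points of the cube and $Y_i=f(X_i)$ for an unknown $f\in\ms F_{n,d}$. For $p\in\{1,2\}$, let $\Q_p(n,d,\e)$ be the least $N$ for which some learner outputs, for every such $f$, a function $h$ with $\|h-f\|_p^2\le\e$ with probability at least $2/3$. Define $\Q_2^{\pm}(n,d,\e)$ in the same way for \emph{noisy labels}, that is, random signs $Y_i$ with $\E[Y_i\mid X_i]=f(X_i)$. This is the model of probabilistic concepts \cite{KS94}.

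The algorithm of Linial, Mansour and Nisan \cite{LMN93} uses $O_{d,\e}(n^d\log n)$ queries. Eskenazis and Ivanisvili \cite{EI22} discovered that $\exp(Cd^{3/2}\sqrt{\log d})\,\e^{-d-1}\log n$ are enough, by an argument which works for both kinds of labels. The recent polynomial bounds for the Bohnenblust--Hille constants \cite{Iva26,STV26} reduce the first factor to $d^{O(d)}$. Eskenazis, Ivanisvili and Streck \cite{EIS23} proved that $c2^d\log n$ queries are necessary. They also bounded the metric entropy of $\ms F_{n,d}$ at scale $\sqrt\e$ by $2^{Cd}\e^{-2}\log n$ for large $n$, with an unspecified $C$.

The lower bound of \cite{EIS23} comes from Boolean functions, and for those it is of the right order at constant accuracy, since a Boolean function of degree $d$ depends on $O(2^d)$ variables \cite{NS94,CHS20}. The dependence on $n$ is therefore understood, and the question that remains is the exponential rate in $d$. Our first theorem shows that at high accuracy the base is $3$.

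\begin{theorem}\label{thm:three}
Let $d\in\N$, $0<\e\le(2d)^{-Cd}$ and $n\ge n_0(d,\e)$. Then
\begin{equation}\label{eq:noisy}
\frac{c}{d^{2}}\cdot\frac{3^d\log n}{\e^2}\le \Q_2^{\pm}(n,d,\e)\le Cd^4\cdot\frac{3^d\log n}{\e^2}
\end{equation}
and
\begin{equation}\label{eq:exact}
\frac{c}{d^{4}}\cdot\frac{3^d\log n}{\e}\le \Q_1(n,d,\e)\le Cd^6\cdot\frac{3^d\log n}{\e}.
\end{equation}
The upper bounds hold for every $\e\in(0,1)$.
\end{theorem}

The base is also $3$ for exact labels and $L_2$-error if the learner may choose the queries (Proposition \ref{prop:adaptive}). For $\Q_2$ itself we only obtain that the base lies between $3$ and $9$.

One might expect the Boolean rate $2^d$ to return when the accuracy is constant. Our second theorem shows that it does not.

\begin{theorem}\label{thm:const}
Let $\e\in(0,\frac15]$, $d\ge C$ and $n\ge n_0(d,\e)$. Then
\[
2.03^d\log n\le \Q_2(n,d,\e)\le e^d\,(d/\e)^{Cd^{1/3}}\log n.
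\]
The lower bound holds even for adaptively chosen queries.
\end{theorem}

\subsection{The approximation of bounded polynomials by juntas}

Both theorems come from counting the variables that matter to a bounded polynomial. Let $\J(d,\e)$ be the least $k$ such that, for all $n$ and $f\in\ms F_{n,d}$, some function $h$ of at most $k$ coordinates satisfies $\|f-h\|_2^2\le\e$. Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO07} proved that $\J(d,\e)\le2^{O(d)}/\e^2$. The following form of their estimate is sharp up to a power of $d$.

\begin{theorem}\label{thm:junta}
For $d\in\N$, $\e\in(0,1)$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:junta}
\J(d,\e)\le\min\Big\{\frac{d^43^d}{\e},\ e^{(1+\alpha^2)d}\Big(\frac{d^4}{\e}\Big)^{1/\alpha}\Big\}.
\end{equation}
If $\e\le(2d)^{-Cd}$, then $\J(d,\e)\ge c\,3^d/(d^2\e)$.
\end{theorem}

Behind Theorem \ref{thm:const} is the fact that the base $2$ in the theorem of Nisan and Szegedy \cite{NS94} does not survive an exponentially small uniform perturbation.

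\begin{theorem}\label{thm:NS}
For every $d\ge C$ there are $n\in\N$, a Boolean function $F:\{-1,1\}^n\to\{-1,1\}$ and $f\in\ms F_{n,d}$ such that $\|F-f\|_\infty\le e^{-cd}$, while $\|F-h\|_2^2\ge1-e^{-cd}$ for every function $h$ of at most $2.03^d$ coordinates.
\end{theorem}

Ambainis and de Wolf \cite{AdW14} constructed Boolean functions of approximate degree $O(d)$ which depend on $d^{d}$ variables. In their examples almost every input points to the same variable, so those functions are close to a single coordinate. Theorem \ref{thm:NS} needs many addresses which are all used by typical inputs. We obtain them by cutting the cube into pieces of Hamming spheres and placing random signs on each piece.

Section \ref{sec:proofs} proves Theorems \ref{thm:junta} and \ref{thm:NS} and then deduces Theorems \ref{thm:three} and \ref{thm:const}. Section \ref{sec:remarks} treats metric entropy and chosen queries, and lists what is left open.

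\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds for juntas}

Write $x^T$ for the point $x$ with the coordinates in $T$ flipped, and $\partial_if(x)=\frac12(f(x)-f(x^{\{i\}}))$. Improving on \cite{BB14}, Filmus, Hatami, Keller and Lifshitz \cite{FHKL16} proved that
\begin{equation}\label{eq:FHKL}
\forall\ f\in\ms F_{n,d},\qquad \sum_{i=1}^n\|\partial_if\|_1\le d^2.
\end{equation}
We combine this with a comparison of moments. The classical estimate $\|g\|_2\le e^d\|g\|_1$ for $g$ of degree $d$ \cite[Theorem 9.22]{OD14} was improved in \cite{EI20,IX26}. We know of no published source for the constant that we need, so we prove it as an auxiliary lemma. The use of the maximum principle for this purpose follows \cite{EI20}, where it is applied to the heat semigroup.

\begin{lemma}\label{lem:moment}
If $g:\{-1,1\}^n\to\R$ has degree at most $d$ and $q>1$, then $\|g\|_q\le(2q-1)^{d/2}\|g\|_1$.
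\end{lemma}

\begin{proof}
We may assume $d\le n$. Put $\theta=1-1/q$ and $r=(2q-1)^{-1/2}=\tanh(L/2)$, so that $r^2=\frac{1-\theta}{1+\theta}$. For $|m|<1$,
\begin{equation}\label{eq:twopoint}
(1+m)^\theta+(1-m)^\theta\le1+\theta+(1-\theta)(1-m^2)^\theta.
\end{equation}
Indeed, the constant terms agree, and for $k\ge1$ the coefficients of $m^{2k}$ on the two sides are $-2|\binom{\theta}{2k}|$ and $-(1-\theta)|\binom\theta k|$, where
\[
2\Big|\binom{\theta}{2k}\Big|\Big/\Big|\binom\theta k\Big|=\prod_{j=k}^{2k-1}\Big(1-\frac\theta j\Big)\ge1-\theta.
\]
With $a_{\pm1}=r(1\pm m)^\theta$, inequality \eqref{eq:twopoint} reads $\frac{a_1+a_{-1}}{1+a_1a_{-1}}\le\frac{2r}{1+r^2}=\tanh L$. As $a_1a_{-1}<1$, it follows that $a_{\pm1}<1$. By the addition formula for $\tanh$, there are $S_{1},S_{-1}>0$ with $S_1+S_{-1}=2L$ and $\tanh(S_u/2)\ge a_u$.

For $u,v\in\{-1,1\}$ and $z$ in the strip $|\mathrm{Im}\,z|\le\pi/2$, set
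\[
M_z^m(u,v)=\frac{\sinh S_u}{\sinh(2L)\,(1+\cosh(S_v-z))}\cdot
\begin{cases}\sinh(2L-z),&u=v,\\-\sinh z,&u\ne v.\end{cases}
\]
Since $|1+\cosh w|=\cosh(\mathrm{Re}\,w)+\cos(\mathrm{Im}\,w)$, these functions are bounded and analytic on the strip. They have three properties.
\begin{enumerate}
\item[(a)] $M_0^m$ is diagonal, and $M^m_0(u,u)=\tanh(S_u/2)\ge r(1+mu)^\theta$.
\item[(b)] $\sum_vM_L^m(u,v)=0$, because $S_1-L=L-S_{-1}$.
\item[(c)] If $z=t\pm i\pi/2$ with $t\in\R$, then
\[
\sum_u|M_z^m(u,v)|=\frac{\sinh S_v\cosh(2L-t)+\sinh(2L-S_v)\cosh t}{\sinh(2L)\cosh(S_v-t)}=1.
\]
\end{enumerate}
For the last equality, note that as functions of $S_v$ the numerator and the denominator solve $y''=y$ and agree at $0$ and $2L$.

Let $\nu>0$ be a function on the cube with $\E\nu=1$. Successive conditioning gives $\nu(x)=\prod_i(1+m_i(x)x_i)$, where $m_i(x)\in(-1,1)$ depends only on $x_1,\ldots,x_{i-1}$. Define
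\[
\Phi(z)=\sum_{x,y\in\{-1,1\}^n}\mathrm{sign}(g(x))\,g(y)\prod_{i=1}^nM_z^{m_i(x)}(x_i,y_i).
\]
Expand $g(y)$ in the Walsh basis. For each $x$ and each $w_S$ the sum over $y$ factorizes, and by (b) every factor with $i\notin S$ vanishes at $z=L$. So $\Phi$ has a zero of order at least $n-d$ at $L$. On the boundary of the strip, summing over $x_n,x_{n-1},\ldots,x_1$ in this order and using (c) gives $|\Phi|\le\sum_y|g(y)|$.

The function $B(z)=\tanh\frac{L-z}2$ has a single, simple zero in the strip, at $L$. It has modulus one on the boundary and tends to $\pm1$ at the two ends. Hence $\Phi/B^{n-d}$ is bounded and analytic, and the maximum principle gives $\Phi(0)\le r^{n-d}\sum_y|g(y)|$. On the other hand, (a) gives $\Phi(0)\ge r^n\sum_x|g(x)|\nu(x)^\theta$. Thus $\E[|g|\nu^\theta]\le r^{-d}\|g\|_1$, and the supremum of the left side over $\nu$ is $\|g\|_q$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:junta}]
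Let $f\in\ms F_{n,d}$ and $q\in(1,2]$. By \eqref{eq:FHKL} and Lemma \ref{lem:moment},
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\|\partial_if\|_q\le A_q:=d^2(2q-1)^{d/2}.
\end{equation}
Let $J$ index the $k$ largest terms of this sum, and let $f_J$ be the conditional expectation of $f$ given $(x_i)_{i\in J}$. Since $|\partial_if|\le1$,
\[
\|f-f_J\|_2^2\le\sum_{i\notin J}\|\partial_if\|_2^2\le\sum_{i\notin J}\|\partial_if\|_q^q\le A_q\Big(\frac{A_q}{k+1}\Big)^{q-1}.
\]
Therefore $\J(d,\e)\le(A_q^q/\e)^{1/(q-1)}$. The choice $q=2$ gives the first bound. The choice $q=1+\alpha$ gives the second, because with $u=\frac{\alpha}{1+\alpha}\le\frac12$ we have $\frac{1+\alpha}{2\alpha}\log(1+2\alpha)=\frac{\operatorname{artanh}u}{u}\le1+\alpha^2$.
\end{proof}

\subsection{Two addressing schemes}

By an \emph{addressing scheme} we mean functions $g_1,\ldots,g_k$ on a cube $\{-1,1\}^s$, of degree at most $d-1$, with $\sum_\ell|g_\ell|\le1$ everywhere. For such a scheme,
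\begin{equation}\label{eq:address}
f(x,y)=\sum_{\ell=1}^kg_\ell(x)y_\ell
\end{equation}
belongs to $\ms F_{s+k,d}$. The indicators of the points of $\{-1,1\}^{d-1}$ give the address function of \cite{NS94}. Our first scheme consists of translates of the square of a Krawtchouk polynomial. Related examples for moment comparison, built from Hermite polynomials, appear in \cite{IX26}.

\begin{proposition}\label{prop:smooth}
Let $\e\le(2d)^{-Cd}$. There are an addressing scheme with $k\ge\max\{16,c\,3^d/(d^2\e)\}$, a number $v\in[100\e,200\e]$ with $kv\le3^d$, and a positive integer $D\le d^d$ such that
\[
\sum_{\ell=1}^kg_\ell^2\equiv v,\qquad \|g_\ell\|_2^2=\frac vk,\qquad kDg_\ell\ \text{is integer valued}.
\]
\end{proposition}

\begin{proof}
Let $s=d^2$, $t=\lfloor(d-1)/6\rfloor$ and $p=(\sum_{|S|=3t}w_S)^2$ on $\{-1,1\}^s$. Then $p\ge0$ is integer valued, has degree at most $d-1$, and $D:=\E p=\binom s{3t}\le d^d$. The number $\E p^2$ counts the quadruples $(S_1,\ldots,S_4)$ of $3t$-sets with empty symmetric difference. Any six disjoint $t$-sets $T_{\{a,b\}}$, indexed by the pairs in $[4]$, give such a quadruple by $S_a=\bigcup_{b\ne a}T_{\{a,b\}}$, and they are determined by it. Hence, by Stirling's formula,
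\begin{equation}\label{eq:kappa}
\kappa:=\frac{\E p^2}{D^2}\ge\Big(\frac{(3t)!}{(t!)^3}\Big)^2\prod_{0\le i<6t}\Big(1-\frac is\Big)\ge\frac{c\,3^d}{d^2}.
\end{equation}
Also $1\le\kappa\le3^d$ by Lemma \ref{lem:moment}.

Let $\ms A\subseteq\{-1,1\}^s$ be a $2d$-wise independent multiset of size at most $(2s)^{2d}$. One is obtained by evaluating all polynomials of degree less than $2d$ at $s$ points of a field of characteristic two and size at most $2s$, and keeping one bit of each value. We may assume that $\e\le1/(3200|\ms A|)$. Choose a multiple $k$ of $|\ms A|$ between $\kappa/(200\e)$ and $\kappa/(100\e)$, and let $a_1,\ldots,a_k$ run through $\ms A$ exactly $k/|\ms A|$ times. Put $g_\ell(x)=p(a_\ell x)/(kD)$, where $a_\ell x$ is the coordinatewise product. Both $p$ and $p^2$ have degree at most $2d$, so $\sum_\ell g_\ell\equiv1$ and $\sum_\ell g_\ell^2\equiv v:=\kappa/k$.
\end{proof}

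\begin{proof}[Proof of the lower bound in Theorem \ref{thm:junta}]
Use this scheme in \eqref{eq:address}. A function of at most $k/2$ coordinates ignores at least half of the $y_\ell$, so its squared distance from $f$ is at least $v/2>\e$.
\end{proof}

The second scheme is, up to signs and a tiny error, a partition of the cube.

\begin{proposition}\label{prop:partition}
For $d\ge C$ there are an addressing scheme $g_1,\ldots,g_k$ on some cube $\{-1,1\}^s$ and maps $\lambda:\{-1,1\}^s\to[k]$ and $\chi:\{-1,1\}^s\to\{-1,1\}$ such that
\begin{enumerate}
\item[(i)] $\sum_\ell|g_\ell(x)-\chi(x)\mathbf 1_{\lambda(x)=\ell}|\le e^{-cd}$ for every $x$;
\item[(ii)] $\PP\{\lambda=\ell\}\le2.032^{-d}$ for every $\ell$;
\item[(iii)] the function \eqref{eq:address} takes at most $e^{Cd^2}$ distinct values.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t=\lfloor(d-1)/948\rfloor$ and
\[
s=1000t,\qquad r=3t,\qquad m=52t,\qquad L=s-2r=994t.
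\]
Note that $s-m\le d-1$. We identify points of the cube with subsets of $[s]$. The translations $x\mapsto x\triangle z$ preserve degrees.

\smallskip\noindent\emph{Step 1: a quadrature formula.}
Put $w(j)=\binom{r+j}{r}$. We claim that there are real numbers $E(0),\ldots,E(L)$ and $\eta\le Ce^{-ct}$ such that
\begin{equation}\label{eq:quad}
|E(j)|\le\eta\sqrt{w(j)}\qquad\text{and}\qquad\sum_{j=0}^LE(j)P(j)=P(0)\quad\text{whenever }\deg P<m.
\end{equation}
The orthogonal polynomials $P_0,\ldots,P_L$ for the weight $w$ on $\{0,\ldots,L\}$, normalized by $P_i(0)=1$, are the Hahn polynomials with parameters $(r,0,L)$. By \cite[\S9.5]{KLS10},
\[
\gamma_i:=\sum_{j=0}^Lw(j)P_i(j)^2=\frac{(i+r+L+1)!\,(i!)^2\,r!\,(L-i)!}{(2i+r+1)\,((i+r)!)^2\,(L!)^2}.
\]
For $i<53t$ this gives
\[
\frac{\gamma_i}{\gamma_{i+1}}\ge\Big(\frac{i+r+1}{i+1}\Big)^2\frac{L-i}{i+r+L+2}\ge\Big(\frac{56}{53}\Big)^2\frac{941}{1050}=\frac{2950976}{2949450}>1.
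\]
The term $j=0$ shows that $\gamma_{53t}\ge1$, so $\eta^2:=\sum_{i<52t}\gamma_i^{-1}\le Ce^{-ct}$. Set $E(j)=w(j)\sum_{i<m}P_i(j)/\gamma_i$. By orthogonality, the identity in \eqref{eq:quad} holds for $P=P_0,\ldots,P_{m-1}$, and $\sum_jE(j)^2/w(j)=\eta^2$. This proves the claim.

\smallskip\noindent\emph{Step 2: one point of a sphere.}
For $A\subseteq[s]$ with $|A|=r$, define
\[
e_A(x)=(-1)^jE(j)\Big/\binom{s-r}{j}\qquad\text{if }A\subseteq x\text{ and }j=|x|-r\le L,
\]
and $e_A(x)=0$ otherwise. We claim that $\mathbf 1_{\{A\}}-e_A$ has degree at most $s-m$. If $R$ is a function of degree less than $m$, its average over the supersets of $A$ of size $r+j$ is a polynomial $P(j)$ of degree less than $m$. By \eqref{eq:quad},
\[
\sum_x(-1)^{|x|-r}\big(\mathbf 1_{\{A\}}-e_A\big)(x)R(x)=P(0)-\sum_{j=0}^LE(j)P(j)=0.
\]
Every Walsh function of degree greater than $s-m$ has the form $(-1)^{|x|}R(x)$ for such an $R$, which proves the claim.

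A set $x$ of size $r+j$ contains $w(j)$ sets of size $r$, and $w(j)/\binom{s-r}j=\binom sr/\binom s{r+j}$. Consequently
\begin{equation}\label{eq:square}
\Big(\sum_{|A|=r}e_A(x)^2\Big)^{1/2}\le\eta\,\omega(x),\qquad\text{where}\quad\omega(x)=\mathbf 1_{r\le|x|\le s-r}\binom sr\Big/\binom s{|x|}.
\end{equation}
Observe that $0\le\omega\le1$ and $\sum_x\omega(x)\le s\binom sr$.

\smallskip\noindent\emph{Step 3: covering by spheres.}
Choose $k=\lceil s2^s/\binom sr\rceil$ independent uniform centers $z_1,\ldots,z_k$, and fix $x$. The probability that no center is at distance exactly $r$ from $x$ is at most $e^{-s}$. The sum $\sum_\ell\omega(x\triangle z_\ell)$ has mean at most $2s^2$, so by the Chernoff bound it exceeds $4s^2$ with probability at most $e^{-2s^2/3}$. By a union bound we can fix centers and a map $\lambda$ such that
\begin{equation}\label{eq:cover}
\forall\ x,\qquad |x\triangle z_{\lambda(x)}|=r\qquad\text{and}\qquad\sum_{\ell=1}^k\omega(x\triangle z_\ell)\le4s^2.
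\end{equation}
Each level set of $\lambda$ has at most $\binom sr\le(1000e/3)^{3t}\le2^{30t}$ points, so its measure is at most $2^{-970t}$. Since $2^{970/948}>2.0324$, property (ii) holds for large $d$.

\smallskip\noindent\emph{Step 4: random signs.}
Let $\chi(u)$, $u\subseteq[s]$, be independent uniform signs, and set
\[
\tilde g_\ell(x)=\chi(x)\mathbf 1_{\lambda(x)=\ell}-\sum_{u:\,\lambda(u)=\ell}\chi(u)\,e_{u\triangle z_\ell}(x\triangle z_\ell).
\]
This is a linear combination of translates of the functions of Step 2, so its degree is at most $d-1$. By Hoeffding's inequality and \eqref{eq:square}, the sum over $u$ exceeds $2\sqrt s\,\eta\,\omega(x\triangle z_\ell)$ in absolute value with probability at most $2e^{-2s}$. There are at most $4^s$ pairs $(x,\ell)$, so some choice of $\chi$ avoids all these events. For this choice, \eqref{eq:cover} gives
\[
\forall\ x,\qquad\sum_{\ell=1}^k\big|\tilde g_\ell(x)-\chi(x)\mathbf 1_{\lambda(x)=\ell}\big|\le\zeta:=8s^{5/2}\eta.
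\]
Hence $g_\ell=\tilde g_\ell/(1+\zeta)$ is an addressing scheme, and (i) holds because $2\zeta\le e^{-cd}$ for large $d$. Finally, every value of $\sum_\ell\tilde g_\ell(x)y_\ell$ has the form $\pm1+\sum_{j\le L}n_jE(j)/\binom{s-r}j$ with integers $|n_j|\le2^s$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NS}]
Use this scheme in \eqref{eq:address}, and let $F(x,y)=\chi(x)y_{\lambda(x)}$. Then $\|F-f\|_\infty\le e^{-cd}$ by (i). If $h$ depends on at most $2.03^d$ coordinates, then $\|F-h\|_2^2$ is at least the sum of $\PP\{\lambda=\ell\}$ over the variables $y_\ell$ that $h$ ignores. By (ii) this is at least $1-(2.03/2.032)^d$.
\end{proof}

\subsection{Upper bounds for learning}

For $\eta>0$ and $n\ge n_0(d,\eta)$ there is a $2\sqrt\eta$-net $\ms N_\eta\subseteq\ms F_{n,d}$ in $L_2$ with
\begin{equation}\label{eq:net}
\log|\ms N_\eta|\le2\J(d,\eta)\log n.
\end{equation}
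For $\eta\ge1$ take $\ms N_\eta=\{0\}$. For $\eta<1$, every $f\in\ms F_{n,d}$ is within $\sqrt\eta$ of some $f_J\in\ms F_{n,d}$ with $|J|=\J(d,\eta)\ge1$. There are at most $n^{|J|}$ choices of $J$, and the members of $\ms F_{n,d}$ which depend only on a given $J$ have a $\sqrt\eta$-net of size independent of $n$.

\begin{proof}[Proof of the upper bounds in \eqref{eq:noisy} and Theorem \ref{thm:const}]
We use least squares over the net, a standard method (compare \cite{YB99}). It applies to any labels $Y\in[-1,1]$ with $\E[Y\mid X]=f(X)$. Let $\eta=\e/14$. For $h\in\ms N_\eta$, the variable $Z_h=(h(X)-Y)^2-(f(X)-Y)^2$ has mean $\Delta_h=\|h-f\|_2^2$ and satisfies $|Z_h|\le4$ and $\E Z_h^2\le16\Delta_h$. By Bernstein's inequality, its empirical mean differs from $\Delta_h$ by more than $(\Delta_h+\eta)/2$ with probability at most $2e^{-cN\eta}$.

If $N\ge C\eta^{-1}\J(d,\eta)\log n$, then with probability at least $2/3$ this happens for no $h\in\ms N_\eta$. In that case the empirical minimizer $\hat h$ satisfies $\Delta_{\hat h}\le3\min_h\Delta_h+2\eta\le\e$. Both bounds now follow from \eqref{eq:junta}, the second with $\alpha=d^{-1/3}$.
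\end{proof}

With exact labels a factor of $1/\e$ can be saved by using several nets at once. The coarse nets are small, so they can be used to exclude large errors on rare events.

\begin{proof}[Proof of the upper bound in \eqref{eq:exact}]
Put $m=2d+4$, $\eta=\e/(72m)^2$ and $K=d^43^d$, and let $N\ge10K\eta^{-1}\log n$. For $j\in[m]$, let $\pi_j$ be a nearest point map onto $\ms N_{2^j\eta}$ and let $\tau_j=3\cdot2^j\sqrt\eta$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\forall\ h\in\ms F_{n,d},\qquad\PP\{|h-\pi_jh|>\tau_j\}\le2^{-j-1}.
\end{equation}
Say that $u\in\ms N_{2^j\eta}$ \emph{passes test $j$} if $|u(X_i)-Y_i|>\tau_j$ for at most $2^{-j}N$ indices $i$. The learner outputs any $h\in\ms F_{n,d}$ such that $\pi_jh$ passes test $j$ for every $j\in[m]$.

By \eqref{eq:cheb} and the Chernoff bound, $f$ itself qualifies with probability tending to one as $n\to\infty$. A function $u$ with $\PP\{|u-f|>\tau_j\}>2^{1-j}$ passes test $j$ with probability at most $\exp(-2^{-j}N/4)$, whereas $\log|\ms N_{2^j\eta}|\le2^{-j}N/5$ by \eqref{eq:junta} and \eqref{eq:net}. So, with probability tending to one, no such $u$ passes. On these events, \eqref{eq:cheb} shows that $G=h-f$ satisfies
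\[
\forall\ j\in[m],\qquad\PP\{|G|>2\tau_j\}\le3\cdot2^{-j}.
\]
Split $\E|G|$ at the thresholds $2\tau_j$, and apply Cauchy--Schwarz and Lemma \ref{lem:moment} to the last piece:
\[
\|G\|_1\le12\sqrt\eta+36(m-1)\sqrt\eta+(3\cdot2^{-m})^{1/2}\,3^{d/2}\|G\|_1\le36m\sqrt\eta+\tfrac12\|G\|_1.
\]
Therefore $\|G\|_1^2\le\e$.
\end{proof}

\subsection{Lower bounds for learning}

As in \cite{EIS23}, we hide the addressed variables among many others. Fix an addressing scheme and let $b=\lfloor\sqrt n\rfloor$. For $\sigma\in[b]^k$ put
\[
f_\sigma(x,y)=\sum_{\ell=1}^kg_\ell(x)\,y_{\ell,\sigma_\ell}.
\]
This uses $s+kb$ variables, so $f_\sigma\in\ms F_{n,d}$ for large $n$. Choose $\sigma$ uniformly, and let $\ms D$ consist of the learner's data and internal randomness. We write $H$ for Shannon entropy and $I$ for mutual information.

Suppose that $\ms D$ determines a set $\Lambda\subseteq[b]^k$ which contains $\sigma$ with probability at least $2/3$, and that any two elements of $\Lambda$ agree in at least $K\ge1$ positions. Then $|\Lambda|/b^k\le2^kb^{-K}$, and for large $n$ Fano's inequality gives
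\begin{equation}\label{eq:fano}
I(\sigma;\ms D)\ge\tfrac23\log(2^{-k}b^K)-\log2\ge\tfrac14K\log n.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:const}]
Take the scheme of Proposition \ref{prop:partition}. Given the hypothesis $h$, let $\Lambda=\{\sigma:\|h-f_\sigma\|_2^2\le\e\}$. For $\sigma,\sigma'\in\Lambda$, property (i) gives
\[
\Big(2\sum_{\ell:\,\sigma_\ell\ne\sigma'_\ell}\PP\{\lambda=\ell\}\Big)^{1/2}\le2\sqrt\e+2e^{-cd}\le1.
\]
By (ii), inequality \eqref{eq:fano} applies with $K=\frac12\cdot2.032^d$. By (iii), $I(\sigma;\ms D)\le Cd^2N$, however the $N$ queries are chosen. Hence $N\ge2.03^d\log n$ for large $d$.
\end{proof}

For Theorem \ref{thm:three} we take the scheme of Proposition \ref{prop:smooth}. Suppose that $\sigma$ and $\sigma'$ differ in at least $k/2$ positions, and let $V=\sum_{\ell:\sigma_\ell\ne\sigma'_\ell}g_\ell^2$. Then $V\le v$ and $\E V\ge v/2$, so $\E\sqrt V\ge\sqrt v/2$. For fixed $x$, the difference $f_\sigma-f_{\sigma'}$ is linear in $y$ with second moment $2V(x)$. Lemma \ref{lem:moment} in degree one therefore gives
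\begin{equation}\label{eq:sep}
\|f_\sigma-f_{\sigma'}\|_2\ge\|f_\sigma-f_{\sigma'}\|_1\ge\sqrt{2/3}\ \E\sqrt V\ge\sqrt{v/6}>4\sqrt\e.
\end{equation}

\begin{proof}[Proof of the lower bound in \eqref{eq:noisy}]
By \eqref{eq:sep}, inequality \eqref{eq:fano} applies to $\Lambda=\{\sigma:\|h-f_\sigma\|_2^2\le\e\}$ with $K=k/2$. A sign of mean $a$ has relative entropy at most $a^2$ with respect to a uniform sign. Thus $\frac18k\log n\le I(\sigma;\ms D)\le Nv\le200\e N$.
\end{proof}

An exact value of $f_\sigma$ can carry on the order of $\log k$ bits, which would cost a factor $\log(1/\e)$. We mask these bits with a second hidden function whose coefficients decrease geometrically, a device related to the lower bounds for sparse recovery in \cite{DIPW10}.

\begin{proof}[Proof of the lower bound in \eqref{eq:exact}]
We may assume that $N\le k\log n$. Let $T\ge1$ be the integer with $4^T\le\sqrt k<4^{T+1}$. For each level $t\in[T]$, introduce $2^tk$ new blocks $z_{t,\ell}$ of $b$ variables each, and let $\tau$ select one variable from every block, uniformly and independently. The unknown function is
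\[
f_{\sigma,\tau}=\frac12\Big(f_\sigma+\frac{W_\tau}{4^TkD}\Big),\qquad\text{where}\quad W_\tau=\sum_{t=1}^T4^{T-t}\sum_{\ell=1}^{2^tk}z_{t,\ell,\tau_{t,\ell}}.
\]
It belongs to $\ms F_{n,d}$ for large $n$, since $|W_\tau|\le4^Tk$. Averaging over $z$ shows that $\|f_{\sigma,\tau}-f_{\sigma',\tau'}\|_1\ge\frac12\|f_\sigma-f_{\sigma'}\|_1$. Let $\Lambda$ be the set of $\sigma$ such that $\|h-f_{\sigma,\tau}\|_1^2\le\e$ for some $\tau$. Then \eqref{eq:sep} and \eqref{eq:fano} give $I(\sigma;\ms D)\ge\frac18k\log n$. It remains to prove that $I(\sigma;\ms D)\le Cd^2N$.

The rescaled label $4^TkDf_\sigma+W_\tau$ is an integer of second moment at most $16^Tk(D^2kv+1)\le2\cdot3^dk^2D^2$. An integer random variable $Z$ satisfies $H(Z)\le\frac12\log(1+\E Z^2)+C$, so each label has entropy at most $\log k+Cd^2$. Writing $\mathbf X=(X_1,\ldots,X_N)$, we get
\begin{equation}\label{eq:info}
I(\sigma;\ms D)\le N(\log k+Cd^2)-H\big((W_\tau(X_i))_{i\le N}\mid\mathbf X\big).
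\end{equation}
Let $\tau'$ be an independent copy of $\tau$ and put $\rho=\PP_X\{W_\tau(X)=W_{\tau'}(X)\}$. Shannon entropy dominates collision entropy, so by Jensen's inequality the last entropy in \eqref{eq:info} is at least $-\log\E\rho^N$.

Call a level \emph{shared} if $\tau$ and $\tau'$ agree on at least half of its blocks. For large $n$, level $t$ is shared with probability at most $(4/b)^{2^{t-1}k}\le e^{-2^tN/5}$. Let $t_*$ be the last shared level, with $t_*=0$ if there is none. We claim that
\begin{equation}\label{eq:rho}
\rho\le64\cdot16^{t_*}/k.
\end{equation}
This is trivial if $t_*=T$. Otherwise write $W_\tau-W_{\tau'}=\sum_t4^{T-t}U_t$. The $U_t$ are independent, and for $t>t_*$ the variable $U_t$ is a sum of at least $k$ independent signs, so its atoms are at most $k^{-1/2}$. This proves \eqref{eq:rho} if $t_*=T-1$.

If $t:=t_*+1<T$, condition on all levels other than $t$ and $T$. The equation $W_\tau=W_{\tau'}$ confines $U_T$ to one residue class modulo $4^{T-t}$, and then prescribes the value of $U_t$. A unimodal law on $\mathbb Z$ gives a residue class modulo $q$ mass at most $1/q$ plus twice its largest atom. Applying this to the binomial law with $q=4^{T-t}/2$, we obtain $\rho\le(2\cdot4^{t-T}+2k^{-1/2})k^{-1/2}\le16\cdot4^t/k$. This proves \eqref{eq:rho}. Consequently
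\[
\E\rho^N\le\Big(\frac{64}k\Big)^N\Big(1+\sum_{t\ge1}\big(16^te^{-2^t/5}\big)^N\Big)\le\Big(\frac Ck\Big)^N,
\]
and \eqref{eq:info} gives $I(\sigma;\ms D)\le Cd^2N$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

\noindent{\bf 1.} Under the hypotheses of Theorem \ref{thm:three}, the logarithm of the number of $L_2$-balls of radius $\sqrt\e$ needed to cover $\ms F_{n,d}$ lies between $cd^{-2}3^d\e^{-1}\log n$ and $Cd^43^d\e^{-1}\log n$. The upper bound follows from \eqref{eq:net}. For the lower bound, \eqref{eq:sep} shows that one ball contains at most a fraction $2^kb^{-k/2}$ of the functions $f_\sigma$. In this range, the gap in the entropy estimates of \cite{EIS23} is thus reduced to a power of $d$.

\medskip

\noindent{\bf 2.} A learner who chooses the queries can achieve the base $3$ in $L_2$ with exact labels.

\begin{proposition}\label{prop:adaptive}
Under the hypotheses of Theorem \ref{thm:three}, the least number of adaptive, randomized evaluations of $f\in\ms F_{n,d}$ needed to find $h$ with $\|h-f\|_2^2\le\e$, with probability at least $2/3$, lies between
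\[
\frac{c\,3^d\log n}{d^2\e\log(1/\e)}\qquad\text{and}\qquad\frac{Cd^43^d\log n}{\e}.
\]
\end{proposition}

\begin{proof}
For the scheme of Proposition \ref{prop:smooth}, the functions $f_\sigma$ take values in a set of size $2kD+1\le\e^{-C}$. The lower bound follows from \eqref{eq:fano} and \eqref{eq:sep}.

For the upper bound we use the familiar method of isolating variables by hashing. Put $a_i=\|\partial_if\|_2$, $A=d^23^{d/2}$ and $\alpha=\e/(4A)$, and call $i$ \emph{heavy} if $a_i\ge\alpha$. By \eqref{eq:sum} there are at most $A/\alpha$ heavy coordinates, and the others satisfy $\sum a_i^2\le\e/4$. It suffices to find a set $J$ of $O(A/\alpha)$ coordinates containing the heavy ones, because the Fourier coefficients of $f_J$ can then be estimated from $O_{d,\e}(1)$ queries.

Draw uniform points $X_1,\ldots,X_R$ and let $\hat a_i$ be the root mean square of the numbers $\partial_if(X_u)$. If $R=R(d,\e)$ is large, Hoeffding's and Markov's inequalities show that, with probability at least $0.9$, we have $\hat a_i\ge3\alpha/4$ for all heavy $i$ and $\sum_i\hat a_i\le20A$.

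Next, place the coordinates independently in $B$ random buckets, and call a coordinate with the largest $a_i$ in a bucket its \emph{leader}. The sum of $a_j^2$ over all other coordinates is at most the sum of $a_ia_j$ over pairs in a common bucket, so its mean is at most $A^2/B$. For a bucket $\beta$ with leader $i$ and for $S\subseteq\beta$, put $\Delta_u(S)=f(X_u^S)-f(X_u^{S\cap\{i\}})$. Given the buckets, $\E\Delta_u(S)^2\le4\sum_{j\in\beta\setminus\{i\}}a_j^2$. Hence, if $B=B(d,\e)$ is large, the following holds with probability at least $0.9$: every heavy coordinate is a leader, and for all $u$ and $\beta$ we have $|\Delta_u(S)|\le\alpha/10$ both for $S=\beta$ and for $90\%$ of the sets $S\subseteq\beta$.

Querying all the points $X_u$ and $X_u^\beta$ now determines $\partial_if(X_u)$, and hence $\hat a_i$, to within $\alpha/20$ for the leader $i$ of each bucket. Keep the buckets whose estimate of $\hat a_i$ is at least $\alpha/2$. There are $O(A/\alpha)$ of them, and they contain all heavy coordinates. For each one, choose $u$ for which the estimate of $|\partial_if(X_u)|$ is at least $\alpha/2$. For a uniformly random $S\subseteq\beta$, the event $|f(X_u^S)-f(X_u)|>\alpha/2$ agrees with the event $i\in S$ with probability at least $0.9$. For any other $j\in\beta$ it agrees with $j\in S$ with probability at most $0.6$. So $C\log n$ queries per bucket identify the leaders with probability tending to one.
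\end{proof}

\noindent{\bf 3.} The lower bound in Theorem \ref{thm:junta} requires $\e$ to be exponentially small, since \eqref{eq:junta} gives $\J(d,\e)\le e^{d+o(d)}$ whenever $\e=e^{-o(d)}$. Exponential smallness is enough to approach the base $3$. Taking $s=Kd$ with an integer $K\ge2$ in \eqref{eq:kappa}, and $\ms A=\{-1,1\}^s$, gives $\J(d,\e)\ge c(3-3/K)^d/(d^2\e)$ for $\e\le c2^{-Kd}$.

\medskip

\noindent{\bf 4.} Three questions remain open. First, the hypothesis constructed for \eqref{eq:exact} has degree at most $d$, so Lemma \ref{lem:moment} gives $\Q_1(n,d,\e)\le\Q_2(n,d,\e)\le Cd^69^d\e^{-1}\log n$ for large $n$. We have not shown that $9$ can be replaced by $3$. Second, we do not know the correct base in Theorem \ref{thm:const}. Third, our learners from random queries search large nets, and we do not know whether their sample sizes can be reached in the running time $n^{O(d)}$ of \cite{EI22}.

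\begin{thebibliography}{99}

\bibitem{AdW14} A.~Ambainis and R.~de Wolf, \emph{How low can approximate degree and quantum query complexity be for total Boolean functions?}, Comput. Complexity 23 (2014).

\bibitem{BB14} A.~Ba\v ckurs and M.~Bavarian, \emph{On the sum of $L_1$ influences}, Proc. CCC 2014.

\bibitem{CHS20} J.~Chiarelli, P.~Hatami and M.~Saks, \emph{An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function}, Combinatorica 40 (2020).

\bibitem{DFKO07} I.~Dinur, E.~Friedgut, G.~Kindler and R.~O'Donnell, \emph{On the Fourier tails of bounded functions over the discrete cube}, Israel J. Math. 160 (2007).

\bibitem{DIPW10} K.~Do Ba, P.~Indyk, E.~Price and D.~Woodruff, \emph{Lower bounds for sparse recovery}, Proc. SODA 2010.

\bibitem{EI20} A.~Eskenazis and P.~Ivanisvili, \emph{Polynomial inequalities on the Hamming cube}, Probab. Theory Related Fields 178 (2020).

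\bibitem{EI22} A.~Eskenazis and P.~Ivanisvili, \emph{Learning low-degree functions from a logarithmic number of random queries}, Proc. STOC 2022.

\bibitem{EIS23} A.~Eskenazis, P.~Ivanisvili and L.~Streck, \emph{Low-degree learning and the metric entropy of polynomials}, Discrete Anal. 2023:17.

\bibitem{FHKL16} Y.~Filmus, H.~Hatami, N.~Keller and N.~Lifshitz, \emph{On the sum of the $L_1$ influences of bounded functions}, Israel J. Math. 214 (2016).

\bibitem{Iva26} P.~Ivanisvili, \emph{Polynomial growth of Bohnenblust--Hille constants on the Hamming cube}, arXiv:2609.12427.

\bibitem{IX26} P.~Ivanisvili and X.~Xie, \emph{Grokability in five inequalities}, arXiv:2605.05193.

\bibitem{KS94} M.~Kearns and R.~Schapire, \emph{Efficient distribution-free learning of probabilistic concepts}, J. Comput. System Sci. 48 (1994).

\bibitem{KLS10} R.~Koekoek, P.~Lesky and R.~Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.

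\bibitem{LMN93} N.~Linial, Y.~Mansour and N.~Nisan, \emph{Constant depth circuits, Fourier transform, and learnability}, J. ACM 40 (1993).

\bibitem{NS94} N.~Nisan and M.~Szegedy, \emph{On the degree of Boolean functions as real polynomials}, Comput. Complexity 4 (1994).

\bibitem{OD14} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{STV26} J.~Slote, C.-K.~Tseng and A.~Volberg, \emph{An $m^{2.943}$ Bohnenblust--Hille bound on the Boolean cube}, arXiv:2609.21144.

\bibitem{YB99} Y.~Yang and A.~Barron, \emph{Information-theoretic determination of minimax rates of convergence}, Ann. Statist. 27 (1999).

\end{thebibliography}

\end{document}
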